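# Finite Symmetric Teams with Nonnegative Rewards: Few Decision Rules Are Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite team decision problems in which $N$ interchangeable decision makers maximize a nonnegative reward. Let $d$ be the number of observation-action paths of one decision maker, so that $d=|Y||U|$ in a static problem. We prove that, for every $N$, a policy with $(d/\varepsilon)^{O(1)}$ distinct deterministic rules attains a fraction $1-\varepsilon$ of the optimal value. No continuity, convexity or independence is assumed. Given the symmetric reward table, of length $\ell$, such a policy can be computed in time $2^{(d/\varepsilon)^{O(1)}}\ell^{O(1)}$. In contrast, exact optimality with two actions can require $2^{|Y|-1}$ distinct rules and, under the exponential time hypothesis, time $\ell^{2^{\Omega(|Y|)}}$. We also determine the worst-case order in $N$ of the loss from using one shared randomized rule.

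## 1 Introduction

In a team decision problem, several decision makers act on private observations and share one reward. Cogill and Lall [5] gave an efficient method with a multiplicative guarantee for two decision makers. They noted that large teams need a compact description of the objective, proposed symmetry as one source of such descriptions, and left that direction open.

Symmetry does shorten the input. For a static team with observation set $Y$ and action set $U$, the reward table has about $N^{|Y||U|-1}$ entries. It also reduces a policy to a count of the decision makers using each rule. But there are $|U|^{|Y|}$ rules, so about $N^{|U|^{|Y|}-1}$ policies remain. The exponent of the search is exponentially larger than that of the input.

We show that this gap is inherent for exact optimization, assuming the exponential time hypothesis (ETH), and that it disappears for approximate maximization of nonnegative rewards.

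- Every optimal policy may need exponentially many rules. Under ETH, the exponent of any exact algorithm is exponential in $|Y|$ (Theorem 1).
- Polynomially many rules attain a fraction $1-\varepsilon$ of the optimum, with a bound independent of $N$ (Theorem 2). This is the main result.
- For a static team with fixed $U$, one shared randomized rule loses a factor of order $N^{(|U|-1)/2}$ in the worst case, however large $Y$ is (Theorem 3).
- A nearly optimal policy can be found in time $2^{(d/\varepsilon)^{O(1)}}$ times a fixed polynomial in the table length (Theorem 4).

Theorems 2–4 also cover finite-horizon dynamic teams whose members remember their own observations and actions.

## 2 Previous work

The two-person problem is NP-hard [16]. The relaxation in [5] attains a fraction $1/\min(|U_1|,|U_2|)$ of its optimum.

Results for large symmetric teams mostly concern limits. Tsitsiklis [15] showed that $M(M-1)/2$ distinct rules attain the optimal error exponent for $M$ hypotheses and conditionally independent, identical sensors. See [13] for recent work on that model. Sanjari, Saldi and Yüksel [14] proved asymptotic optimality of identical randomized rules for mean-field teams under regularity conditions. We know of no earlier polynomial bound on the number of rules for arbitrary symmetric rewards and finite $N$. In physics, the same static optimization gives the classical bound of a symmetric Bell inequality [2].

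The closest techniques come from anonymous games. Roos [12] expanded sums of independent variables in finite differences, and Daskalakis and Papadimitriou [8] used such expansions to match moments. Multidimensional structure theorems appear in [7, 9]. These results approximate a distribution in total variation, which gives additive error. Here one replacement policy must serve every observation distribution at once, and the error must be relative to an optimum that may come entirely from rare events.

We borrow moment matching from this work, a pigeonhole argument from Eisenbrand and Shmonin [10], and a counting bound familiar from de Finetti reductions [1]. For one shared rule, [1] gives a loss of at most $(N+1)^{|Y|(|U|-1)}$. Theorem 3 removes the dependence on $Y$ through Brègman's inequality [3]. Han and Niles-Weed [11] use permanents for a related dimension-free comparison in $\chi^2$ divergence.

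## 3 Motivating example

An even number $N$ of sensors observe independent fair bits. Each decides whether to transmit, and the team earns 1 when exactly half do so.

If half always transmit and half never do, the value is 1. If all use one independently randomized rule, the value is at most $2^{-N}\binom N{N/2}$, which tends to zero. Thus the usual mean-field conclusion fails when the reward depends on exact counts.

Now let half transmit on observing 0, and half on observing 1. For each observation, half the rules prescribe transmission, just as in the optimal policy. Yet the value is again $2^{-N}\binom N{N/2}$. It matters which responses occur together in a rule.

We will preserve the number of rules containing each *triple* of responses. There are only polynomially many triples, which leaves enough freedom to eliminate most rules.

## 4 Main results

### 4.1 Formulation and complexity

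At each of $H$ stages, a decision maker receives an observation in a finite set $Y$ and chooses an action in a finite set $U$, with $|U|\ge2$. The static case is $H=1$. A *path* is an element of $A=(Y\times U)^H$, and $d=|A|$. A *history* is a sequence of fewer than $H$ observation-action pairs.

A *rule* specifies an action for each history and new observation. We identify it with the set of paths consistent with it. The following property will be used several times.

**(P)** If one observation is selected after every history, then each rule contains exactly one path that uses only selected observations.

SYMMETRIC TEAM DECISION PROBLEM: *Given $c:A^N\to\mathbb R_+$ invariant under permutations of its arguments, find a policy, that is, a list of rules $\gamma=(\gamma_1,\dots,\gamma_N)$, maximizing*
$$J(\gamma)=\sum_{a_1\in\gamma_1,\dots,a_N\in\gamma_N}c(a_1,\dots,a_N).$$

As in [5], probabilities are absorbed into $c$. In a dynamic model, $c$ is the probability of the observations when the stated actions are applied, multiplied by the conditional expected reward. Observations may be correlated and may depend on the earlier actions of others. Write $J^*$ for the maximum.

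The *type* $\tau\in\mathbb Z_+^A$ of a list of paths records how often each path occurs. Since $c$ depends only on the type,
$$J(\gamma)=\sum_\tau c(\tau)\,[z^\tau]F_\gamma,\qquad F_\gamma(z)=\prod_{i=1}^N\sum_{a\in\gamma_i}z_a, \tag{1}$$
where $[z^\tau]$ extracts a coefficient. For computation, the input is a rational table with $S=\binom{N+d-1}{d-1}$ entries and total length $\ell\ge S$.

**Theorem 1.** *Consider static symmetric teams with $U=\{0,1\}$.*

*(a) For every $N\ge2^{|Y|-1}$, there is a team in which each optimal policy uses at least $2^{|Y|-1}$ distinct rules.*

*(b) Under ETH, there is $\alpha>0$ such that, for every sufficiently large $b$ and $|Y|=16b+1$, no algorithm computes $J^*$ in time $O(\ell^{\alpha2^b/b})$.*

**Proof:** Call a function of the policy *admissible* if it has the form (1) with $c$ of arbitrary sign. Adding a constant to $c$ shifts all values by the same known amount, so signs do not matter here.

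Let $Y=\{0,1,\dots,m\}$, and let $E_i\subseteq\{1,\dots,m\}$ be the nonzero observations on which decision maker $i$ plays 1. For nonempty $W\subseteq\{1,\dots,m\}$, put $x_W=|\{i:W\subseteq E_i\}|$. Substitute $z_{(0,u)}=1$, and for $y\ge1$ substitute $z_{(y,0)}=0$ and $z_{(y,1)}=z_y$. Then $F_\gamma$ becomes
$$G(z)=\prod_i\Big(1+\sum_{y\in E_i}z_y\Big)=\exp\Big(\sum_Wx_WL_W(z)\Big).$$
Here $L_W$ collects the terms of the formal series $\log(1+z_1+\dots+z_m)$ whose set of variables is exactly $W$. It equals $z^W=\prod_{y\in W}z_y$ times a series with nonzero constant term. Every coefficient of $G$ is admissible.

Let $W,W'$ be incomparable sets. Suppose that on a set $\mathcal F$ of policies, the counts of all other nonempty subsets of $W\cup W'$ are constant. On $\mathcal F$, the coefficient of $(z^W)^i(z^{W'})^j$ in $G$ is then a polynomial of degree at most $i$ in $x_W$ and at most $j$ in $x_{W'}$. Its $x_W^ix_{W'}^j$ term is nonzero. By triangular elimination, every polynomial in $x_W,x_{W'}$ agrees on $\mathcal F$ with an admissible function. Likewise, every polynomial in $x_W$ does so if the counts of the proper subsets of $W$ are constant.

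We can impose requirements successively. Suppose an admissible $\Phi$ is zero on a nonempty set $\mathcal F$ and at most $-1$ elsewhere. If $\varphi$ is admissible and $\omega>2\max|\varphi|$, maximizing $\omega\Phi+\varphi$ is the same as maximizing $\varphi$ over $\mathcal F$. Take a reference policy in $\mathcal F$, with counts $x^0_W$. Choosing $\varphi=-(x_W-x_W^0)^2$ on $\mathcal F$ fixes one more count, and rescaling lets us repeat the step.

For (a), use a reference policy in which every subset occurs as some $E_i$. Fix all counts in order of increasing $|W|$. By inclusion-exclusion, these counts determine the multiset of the $E_i$.

For (b), choose $2^b$ words of length $b$ over 16 letters, any two agreeing in fewer than $b/2$ positions. A greedy choice works because each word excludes at most $2^b16^{b/2}=8^b$ words. Regard each codeword $T$ as a set of $b$ position-letter pairs, so that $m=16b$. The union of two codewords contains no third.

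Given a graph on $\{1,\dots,M\}$, let $N=4^bM$. The reference policy has, for each codeword $T$ and each $E\subseteq T$, a block of $M$ decision makers with $E_i=E$. In order of size, fix $x_W$ for all non-codewords $W$ with $|W|\le b$. Any larger set contains two letters in one position, so its count is now zero. Only the codeword counts remain free.

These counts can independently take all values in $\{1,\dots,M\}$. To obtain them, give block $(T,E)$ the size
$$M+(-1)^{|T\setminus E|}(x_T-M).$$
The alternating signs preserve $N$ and all fixed counts.

Interpolate the adjacency indicator of the graph by a polynomial $\psi$ on $\{0,\dots,N\}^2$, with value zero outside the vertex set. The sum of $\psi(x_T,x_{T'})$ over pairs of codewords agrees with an admissible function on the remaining policies. Its maximum there is $\binom{2^b}2$ exactly when the graph has a clique of size $2^b$.

For fixed $b$, the construction has a constant number of steps. Each uses series truncated at degree $2N$ in each of at most $16b$ variables, and linear systems of size at most $(N+1)^2$. It therefore takes time $O(M^{O(b)})$.

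Under ETH, there is $\alpha_0>0$ such that, for all large fixed $k$, cliques of size $k$ cannot be detected in time $O(M^{\alpha_0k})$. This is the standard clique lower bound (see [4]): 3-coloring on $n$ vertices reduces to $k$-clique on $k3^{\lceil n/k\rceil}$ vertices. Taking $\alpha$ small enough proves (b). ■

### 4.2 Exchanging decision rules

An *observation law* specifies a distribution on $Y$ after every history. Let $q_a$ be the product of its probabilities along the path $a$. For every rule, the weights $q_a$ of its paths sum to 1.

A type $\tau$ of size $n$ determines an empirical observation law $q=q(\tau)$: after each history, use the frequencies of the next observation among the paths of $\tau$. Use the uniform distribution at unvisited histories. For a set $I$ of $n$ decision makers, define
$$P(\tau)=[z^\tau]\prod_{i\in I}\sum_{a\in\gamma_i}q_az_a,\qquad q=q(\tau). \tag{2}$$
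This is the probability of type $\tau$ when the members of $I$ run independently under $q(\tau)$. The independence is only a device of the analysis.

**Lemma 1.** *Change rules only within $I$, turning $P$ into $P'$. If $\eta,\delta\ge0$ and*
$$P'(\tau)\ge(1-\eta)P(\tau)-\delta\quad\text{for all }\tau,$$
*then $J$ decreases by at most $\big(\eta+\delta(n+1)^{2d}\big)J^*$.*

**Proof:** Fix the rules outside $I$ and sum over their paths. Since $\prod_aq_a^{\tau_a}>0$ for $q=q(\tau)$, we obtain $J=\sum_\tau w(\tau)P(\tau)$. The weights $w(\tau)$ are nonnegative and do not depend on the rules in $I$.

Fix $\tau$. Let each member of $I$ draw a rule independently, choosing its action at each decision point according to the empirical action frequencies of $\tau$. Under $q(\tau)$, its path has distribution $\tau/n$. The type bound [6, Ch. 11] gives
$$\mathbf E\,P(\tau)=\frac{n!}{\prod_a\tau_a!}\prod_a(\tau_a/n)^{\tau_a}\ge(n+1)^{-d}.$$
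Every resulting policy has value at most $J^*$, so $w(\tau)\le(n+1)^dJ^*$. There are at most $(n+1)^d$ types. Multiply the hypothesis by $w(\tau)$ and sum. ■

The bound depends on $n$ and not on $N$. This is what will make the number of rules independent of the team size.

**Lemma 2.** *Suppose at most $k$ decision makers change rules. Assume:*

1. *For all paths $a,b,b'$, not necessarily distinct, the number of them whose rule contains $a,b,b'$ is unchanged.*
2. *Each pair of paths in one of their rules lies in the rules of at least $d^2t$ other decision makers, where $t\ge3$ is an integer and*
$$\mu:=100(kd)^3\sqrt{(\ln t)/t}\le\tfrac14.$$

*Then $J$ decreases by at most $5\mu^3J^*$.*

**Proof:** The old and new rules contain the same pairs. For each such pair of distinct paths, reserve $t$ unchanged decision makers whose rules contain it. Assumption 2 lets us choose these sets disjoint. Let $I$ consist of the changing and reserved decision makers.

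Put $\Lambda=16kd\ln t$. The assumption on $\mu$ gives $t\ge400^2(kd)^6\ln t$, and in particular $|I|+1\le t^2$. Fix any observation law $q$. Let $\mathcal P,\mathcal P'$ be the old and new products in (2), and let $R$ be their common factor from the reserved decision makers. Inequalities between Laurent polynomials below are coefficientwise, and an added scalar applies to every coefficient.

*Step 1: cancellation.* Select a most probable observation after every history. Let $A_0$ be the paths using only these observations, so that $q_a\ge1/d$ on $A_0$. By (P), a rule $\gamma_i$ contains a unique $a\in A_0$, and
$$\sum_{b\in\gamma_i}q_bz_b=z_a(1+x_i),\qquad x_i=\sum_{b\in\gamma_i\setminus\{a\}}w_{ab},\qquad w_{ab}=q_b(z_b/z_a-1).$$
Take sums and products over the changing decision makers. The product $z^\nu$ of the factors $z_a$ is determined by the counts of single paths. The sum $\sum x_i$ is determined by the counts of pairs, and $\sum x_i^2$ by the counts of triples. Hence
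$$\mathcal P=z^\nu R\sum_{j=0}^ke_j,\qquad \mathcal P-\mathcal P'=z^\nu R\sum_{j=3}^k(e_j-e'_j), \tag{3}$$
where $e_j,e'_j$ are the elementary symmetric polynomials in the old and new $x_i$. Each is a sum of at most $(kd)^j$ monomials of degree $j$ in the $w_{ab}$. Each full expansion has at most $d^k$ monomials.

*Step 2: differences of a binomial law.* Let $r\ge t/(2d)$ be an integer and let $0\le\theta\le1-1/d$. Put
$$B_r(\zeta)=(1-\theta+\theta\zeta)^r,\qquad\sigma=\sqrt{\Lambda r},\qquad\lambda=\mu/(kd).$$
Then $2k\le\sigma\le r/(2d)$. We claim that, for $0\le j\le k$ and $|s-\theta r|\le\sigma$,
$$\big|[\zeta^s]\,\theta^j(\zeta-1)^jB_r\big|\le\lambda^j[\zeta^s]B_r. \tag{4}$$
We may assume $j\ge1$, $s\ge0$ and $\theta>0$. Replace $\theta$ by $\theta(1+\xi)$ in $B_{r+j}$ and differentiate $j$ times at $\xi=0$. This shows that the coefficient on the left equals
$$\big([\zeta^s]B_r\big)\,f^{(j)}(0)\prod_{i=1}^j\frac{1-\theta}{r-s+i},\qquad f(\xi)=(1+\xi)^s\Big(1-\frac{\theta\xi}{1-\theta}\Big)^{r+j-s}.$$
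Since $r-s\ge(1-\theta)r/2$, the product over $i$ is at most $(2/r)^j$. On the circle $|\xi|=1/(4d\sigma)$, the inequality $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$ gives
$$\ln|f(\xi)|\le|\xi|\frac{|s-\theta(r+j)|}{1-\theta}+\frac{|\xi|^2d^2(r+j)}2\le\frac12+\frac1{16}.$$
By Cauchy's estimate, $|f^{(j)}(0)|\le2\,j!\,(4d\sigma)^j$. Finally,
$$2\,j!\,(8d\sigma/r)^j\le(16kd\sigma/r)^j\le\lambda^j,$$
which proves (4).

Outside the window $|s-\theta r|\le\sigma$, the coefficients of $\theta^j(\zeta-1)^jB_r$ involve only binomial outcomes more than $\sigma/2$ from the mean. By Hoeffding's inequality, their absolute sum is at most $2^{j+1}e^{-\Lambda/2}$.

*Step 3: smoothing by the reserved decision makers.* For each $w_{ab}$ that occurs, consider the set reserved for $\{a,b\}$. Condition on which of its members have paths outside $\{a,b\}$, and on those paths. Condition also on all paths in the other reserved sets. This writes $R$ as a mixture of terms
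$$(\text{monomial})\cdot\prod_{(a,b)}B_{r_{ab}}(z_b/z_a),$$
where the factor for $(a,b)$ has parameter $\theta=q_b/(q_a+q_b)$. Note that $q_b\le\theta\le1-1/d$.

Each $r_{ab}$ is binomial with mean at least $t/d$. By Chernoff's bound, all are at least $t/(2d)$, except with probability at most $d^2e^{-t/(8d)}\le d^2e^{-\Lambda/2}$.

Let $w$ be a monomial of degree $j\le k$ in the $w_{ab}$. In each nonexceptional term of the mixture, apply Step 2 to every factor, treating the ratios $z_b/z_a$ as separate variables. The part with all exponents in their windows is bounded by $\lambda^j$ times that term. The rest has absolute coefficient sum at most $2^{k+1}d^2e^{-\Lambda/2}$. Substituting the ratios preserves both bounds. The exceptional terms contribute at most $2^kd^2e^{-\Lambda/2}$. Thus
$$|wR|\le\lambda^jR+3\cdot2^kd^2e^{-\Lambda/2}.$$

*Step 4: conclusion.* Put $\delta=3d^2(2d)^ke^{-\Lambda/2}$. Summing over the monomials in (3), with $\mu\le1/4$, gives
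$$\mathcal P\ge\tfrac23z^\nu R-\delta,\qquad |\mathcal P-\mathcal P'|\le\tfrac83\mu^3z^\nu R+2\delta\le4\mu^3\mathcal P+3\delta.$$
This holds for every observation law, so Lemma 1 applies. Since
$$3\delta(|I|+1)^{2d}\le t^{k+1+4d-8kd}\le t^{-2}\le\mu^3,$$
the loss is at most $5\mu^3J^*$. ■

### 4.3 Guaranteed suboptimality bounds

Up to logarithms and factors depending on $k$ and $d$, one exchange loses $t^{-3/2}J^*$. We can therefore afford about $t$ exchanges, and we now show that this is enough.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $0<\varepsilon<1$. Every symmetric team with nonnegative rewards has a policy of value at least $(1-\varepsilon)J^*$ that uses at most $(d/\varepsilon)^C$ distinct rules. All but $(d/\varepsilon)^C$ of its decision makers share at most $16d^6$ rules.*

**Proof:** Start from an optimal policy. The *count* of a pair $\{a,b\}$, with $a=b$ allowed, is the number of decision makers whose rules contain it. Assign each decision maker to a pair of least count in its rule. This gives at most $d^2$ classes.

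Consider a class whose pair has count $T$. It has at most $T$ members, and every pair in a member's rule has count at least $T$ in the whole team. Our exchanges will preserve all pair counts and use only rules already in the class, so these properties persist.

Put $k=8d^4$ and $T_0=C_0(d^{50}/\varepsilon)^3$, with $C_0$ a large absolute constant. Leave the classes with $T<T_0$ unchanged. Together they have at most $d^2T_0$ members.

Suppose a class with $T\ge T_0$ uses $s\ge2k$ distinct rules. Its $k$ least used rules each have at most $2T/s$ users in the class. Associate with each the 0-1 vector, of length $d^3$, recording the triples it contains. Since $2^k>(k+1)^{d^3}$, two different subsets of these rules have the same vector sum. Remove their common members. By (P), the resulting sets $\mathcal A,\mathcal B$ have equal size, and so both are nonempty.

Take one user of each rule in $\mathcal A$, and give these users the rules in $\mathcal B$, one each. This preserves all triple counts. Repeat until some rule in $\mathcal A$ disappears from the class, which takes at most $2T/s$ exchanges. Continue until fewer than $2k$ rules remain. The total number of exchanges is at most
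$$\sum_{s=2}^T2T/s\le2T\ln T.$$

Apply Lemma 2 to each exchange with $t=\lfloor T/(2d^2)\rfloor$. For large $C_0$ we have $t\ge3$, $d^2t\le T-k$ and $\mu\le1/4$. The loss from the class is at most
$$10\,T(\ln T)\mu^3J^*=O\big(d^{48}(\ln T)^{5/2}T^{-1/2}\big)J^*=O\big(d^{48}T^{-1/3}\big)J^*.$$
For large $C_0$ this is at most $\varepsilon J^*/d^2$. Sum over the classes. The processed classes use at most $2kd^2=16d^6$ rules in all. ■

The number of rules must be at least linear in $d$, even for static teams. For each $y$, independently choose a uniformly random vector of action counts summing to $N$. Let $c=1$ when everyone observes the same $y$ and its target is met, and let $c=0$ otherwise. Then $J^*=|Y|$.

Put $j=\lceil(1-\varepsilon)|Y|\rceil$ and $r=j(|U|-1)$. For fixed $Y,U$, a given policy meets $j$ targets with probability $O(N^{-r})$. Up to permutation, only $O(N^{r-1})$ policies use at most $r$ rules. So for large $N$, some choice of targets requires more than $r$ rules.

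The next result quantifies the loss from using just one rule, when private randomization is allowed.

**Theorem 3.** *Let $\kappa=|U|^H$. In every symmetric team with nonnegative rewards, some randomized rule, used independently by all decision makers, has value at least*
$$e^{-2\kappa}N^{-(\kappa-1)/2}J^*.$$
*For fixed $\kappa$, the exponent of $N$ is best possible.*

**Proof:** Let $\gamma$ be optimal, and let $n_a$ count its rules containing $a$. Put $g(n)=(n!)^{1/n}$ and $g(0)=0$. Brègman's inequality [3] bounds the permanent of a 0-1 matrix by the product of $g$ over its column sums. Apply it to the matrix with a row for each decision maker and $\tau_a$ columns labeled $a$, whose entries indicate $a\in\gamma_i$. This gives
$$[z^\tau]F_\gamma\le\prod_a g(n_a)^{\tau_a}/\tau_a!.$$

Define $Z(a)=g(n_a)$ on paths, and recursively set
$$Z(h,y)=\sum_uZ(h,y,u),\qquad Z(h)=\max_yZ(h,y).$$
Let $Z_0$ be the value at the empty history. After $(h,y)$, choose $u$ with probability $Z(h,y,u)/Z(h,y)$, or arbitrarily if the denominator is zero. By telescoping, this randomized rule contains $a$ with probability $K_a\ge g(n_a)/Z_0$. When everyone uses it, the expected coefficient of $z^\tau$ is $N!\prod_aK_a^{\tau_a}/\tau_a!$. Its value is therefore at least $N!Z_0^{-N}J^*$.

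Selecting the maximizing observations writes $Z_0$ as a sum of $\kappa$ terms $g(n_a)$. Their arguments sum to $N$ by (P). For $n\ge1$, put $x=(2+\ln n)/(2n)$, so that $x\le1$ and $nx^2\le1$. Stirling's bound gives
$$e\,g(n)\le ne^x\le n(1+x+x^2)\le n+2+\tfrac12\ln n.$$
Thus $Z_0^N\le(N/e)^Ne^{2\kappa}N^{\kappa/2}$. The guarantee follows from $N!\ge\sqrt N(N/e)^N$.

For sharpness, let $|Y|=1$, let $\kappa$ divide $N$, and reward only equal use of all action sequences. Then $J^*=1$, while the best shared rule earns
$$\frac{N!}{\kappa^N((N/\kappa)!)^{\kappa}}=\Theta\big(N^{-(\kappa-1)/2}\big).\qquad ■$$

### 4.4 An approximation scheme

Enumerating the policies of Theorem 2 would still put $(d/\varepsilon)^C$ in the exponent of $N$. We now show that only $d$ of the multiplicities need to be enumerated exactly. Write $\mathbf 1_\rho\in\{0,1\}^A$ for the indicator of a rule $\rho$.

**Lemma 3.** *Let $\rho_1,\dots,\rho_m$ be distinct rules, with $m\le d+1$, each used by at least $t$ decision makers. Let $v_i$ be integers with $\sum_iv_i\mathbf 1_{\rho_i}=0$ and $|v_i|\le V$, where $t\ge3V\ge3$. Changing each multiplicity by $v_i$ decreases $J$ by at most*
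$$C_1d^5V^3\frac{\ln t}{t}J^*,$$
*where $C_1\ge1$ is an absolute constant.*

**Proof:** By (P), $\sum_i v_i=0$. We may assume that the stated bound is less than $J^*$, so $t\ge C_1d^5$. Let $I$ contain $t$ users of each rule, and put $\Lambda=14dV\ln t$.

Fix $\tau$ and $q=q(\tau)$. Consider nonnegative integer tables $X_{ia}$, indexed by $a\in\rho_i$, with column sums $\tau_a$. Give them weights
$$W(X)=\prod_i\Big[\Big(\sum_aX_{ia}\Big)!\prod_a\frac{q_a^{X_{ia}}}{X_{ia}!}\Big].$$
Then $P(\tau)$ is the total weight of tables with row sums $t$, and $P'(\tau)$ is that of tables with row sums $t+v_i$.

Call a table with row sums $t$ *typical* if every entry satisfies
$$|X_{ia}-tq_a|\le\sqrt{\Lambda tq_a}+\Lambda.$$
By Bernstein's inequality, the other such tables have total weight at most $\delta=2mde^{-\Lambda/2}$.

Call $a$ *common* if $tq_a\ge16\Lambda$, and *rare* otherwise. Fix a typical $X$. For common $a$, put $g_{ia}=\ln(X_{ia}/(tq_a))$. Then
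$$X_{ia}\ge tq_a/2\ge2V,\qquad |g_{ia}|\le1,\qquad \big|q_ag_{ia}-(X_{ia}/t-q_a)\big|\le2\Lambda/t.$$
For rare $a$ we have $|X_{ia}/t-q_a|\le5\Lambda/t$. The differences $X_{ia}/t-q_a$ sum to zero in each row, so
$$\Big|\sum_{a\in\rho_i\text{ common}}q_ag_{ia}\Big|\le5d\Lambda/t. \tag{5}$$

The real table $(v_iq_a)_{a\in\rho_i}$ has row sums $v_i$ and column sums zero. By integrality of network flows, it is the mean of a random integer table $\Delta$ with the same margins, obtained by rounding each entry up or down. The law of $\Delta$ does not depend on $X$. We have
$$|\Delta_{ia}|\le V,\qquad\mathbf E|\Delta_{ia}|\le Vq_a,\qquad\mathbf E\Delta_{ia}^2\le V^2q_a.$$
Let $\mathcal E$ be the event that $\Delta$ vanishes on all rare columns. It fails with probability at most $16mdV\Lambda/t$.

On $\mathcal E$, the table $X+\Delta$ is nonnegative and contributes to $P'(\tau)$. For integers $|j|\le x/2$ we have $|\ln((x+j)!/x!)-j\ln x|\le j^2/x$. Together with $e^u\ge1+u$, this gives, on $\mathcal E$,
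$$\frac{W(X+\Delta)}{W(X)}\ge1-\sum\Delta_{ia}g_{ia}-\frac{mV^2}t-\sum\frac{2\Delta_{ia}^2}{tq_a}.$$
Both sums run over entries in common columns. Take expectations, using (5) and $|\sum\Delta_{ia}g_{ia}|\le mdV$. We obtain
$$\mathbf E\big[1_{\mathcal E}W(X+\Delta)\big]\ge(1-\eta)W(X),\qquad \eta=O(m^2d^2V^2\Lambda/t)=O\big(d^5V^3(\ln t)/t\big).$$

For each fixed $\Delta$, the map $X\mapsto X+\Delta$ is injective. Summing over typical $X$ therefore gives $P'(\tau)\ge(1-\eta)P(\tau)-\delta$. Since $\delta(mt+1)^{2d}\le1/t$, Lemma 1 completes the proof. ■

Let $D=\lceil(2d/\varepsilon)^C\rceil$ and $V=d!$. Let $\beta$ be the least integer with
$$2^\beta\ge8C_1Dd^5V^3\lceil\log_2(N+1)\rceil/\varepsilon.$$
Let $\mathcal N$ be the set of integers $j2^i+r\le N$ with $i\ge0$, $0\le j<2^\beta$ and $0\le r<V$.

**Algorithm 1.**

1. List, up to permutation, all policies with at most $D$ distinct rules for which all but at most $d$ multiplicities lie in $\mathcal N$.
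2. Evaluate each by expanding (1).
3. Return the best.

**Theorem 4.** *Given the table of a symmetric team with nonnegative rewards, and $0<\varepsilon<1$, Algorithm 1 returns a policy of value at least $(1-\varepsilon)J^*$. Its running time is $2^{(d/\varepsilon)^{O(1)}}\ell^{O(1)}$, with absolute constants in both exponents.*

**Proof:** By Theorem 2, some policy of value at least $(1-\varepsilon/2)J^*$ uses at most $D$ rules. Order them by multiplicity, $n_1\ge n_2\ge\cdots$. Call a rule *basic* if its indicator is outside the span of the earlier indicators. At most $d$ rules are basic.

For each nonbasic rule $j$, Cramer's rule gives an integer linear relation among it and earlier basic rules. The coefficients have magnitude at most $V$, and we choose the coefficient of rule $j$ to be negative.

Let $\bar n_j$ be obtained from $n_j$ by keeping its leading $\beta$ binary digits and zeroing the rest. Add the relation to the multiplicities repeatedly, until that of rule $j$ lies in $[\bar n_j,\bar n_j+V)$. This takes at most $2^{1-\beta}n_j$ steps, and none if $n_j<2^\beta$.

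Rule $i$ is affected only by relations with $j\ge i$. Its total change is thus at most $DV2^{1-\beta}n_i\le n_i/2$. Lemma 3 consequently applies to every step for rule $j$, with $t=\lceil n_j/2\rceil\ge3V$. The total loss is at most
$$4D\,2^{-\beta}C_1d^5V^3(\ln N)J^*\le\varepsilon J^*/2.$$
The resulting policy is on the list.

To generate the list, choose $D+d$ rules, allowing repetitions and zero multiplicities. Give $D$ of them multiplicities in $\mathcal N$, and distribute the remaining decision makers among the other $d$. Discard choices with too many distinct rules. There are at most $2^{d(D+d)}|\mathcal N|^DS$ choices. Moreover,
$$|\mathcal N|^D\le2^{(d/\varepsilon)^{O(1)}}\big(\ln(N+2)\big)^{2D}\le2^{(d/\varepsilon)^{O(1)}}(2D)!\,(N+2).$$
Expanding (1) takes $O(NdS)$ arithmetic operations on numbers of polynomial length. Since $N,d\le S\le\ell$, the time bound follows. ■

In particular, the running time is a fixed polynomial in $\ell$ once $\log N$ exceeds a fixed power of $d/\varepsilon$. The returned value, divided by $1-\varepsilon$, is an upper bound on $J^*$.

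## 5 Numerical example

Return to the transmission problem of Section 3, now with four equally likely observations. There are 16 rules. Let the *even block* consist of the eight that transmit on an even number of observations, and the *odd block* of the other eight.

The two blocks have the same triple counts, since any three responses leave a fourth free to set the parity. Expanding the generating functions gives the following success probabilities.

| $N$ | Even blocks | Odd blocks | Value |
|---|---|---|---|
| 8 | 1 | 0 | 0.3125 |
| 8 | 0 | 1 | 0.3248 |
| 16 | 2 | 0 | 0.2256 |
| 16 | 1 | 1 | 0.2274 |
| 16 | 0 | 2 | 0.2295 |

With 16 sensors, one exchange reduces the mixed policy from 16 rules to 8 and changes its value by less than one percent. By comparison, an equal split between the two constant rules has the same single-path counts but different pair counts, and its value is 1.

## 6 Conclusions

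For finite symmetric teams with nonnegative rewards, the number of distinct rules needed for near-optimality is polynomial in $d/\varepsilon$, whatever the size of the team. Such a policy can be found in time $2^{(d/\varepsilon)^{O(1)}}\ell^{O(1)}$. Exact optimality admits no such bound on the number of rules and, under ETH, no running time with a fixed exponent of $\ell$.

The exponent $C$ obtained here is large, while our lower bound on the number of rules is only linear in $d$. We have not decided whether polynomial time is possible for fixed $\varepsilon$ when $N$ is merely polynomial in $d$. For dynamic teams, $d$ is exponential in the horizon, and the reward table can be much longer than a state-space description. Finally, the guarantees are relative to the maximum reward. They do not give relative accuracy for a minimum error probability.
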